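# Deterministic Unconstrained Maximization of Zero Order Approximately Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unconstrained maximization, by value queries, of a non-negative function on the subsets of an $n$-element set. The only assumption is a zero order approximate submodularity coefficient $c$: every collection of two or more sets satisfies $\sum_i f(A_i)\ge c\,[f(\cup_i A_i)+f(\cap_i A_i)]$. For fixed $c\in(0,1)$, a uniformly random set has ratio $4/c^2$, which is asymptotically optimal with subexponentially many queries. We show that this guarantee cannot be derandomized efficiently. For large $n$, the optimal ratio of a deterministic algorithm with $Q$ queries, $n^2\le Q\le 2^n$, is
$$\Theta_c\big((n/\log Q)^{\min\{1,\log_2(1/c)\}}\big).$$
If the inequality is assumed only for pairs of sets, the exponent is $\log_2(1/c)$, and our bounds match within $O_c(\sqrt{\log n})$. With polynomially many queries, a deterministic constant ratio is already impossible when $1-c\ge(\log n)^{-2+\delta}$ for a fixed $\delta>0$.

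**Keywords:** Approximation algorithms · Non-submodular maximization · Derandomization · Query complexity

## 1 Introduction

Maximizing a non-negative submodular function without constraints is a basic problem in combinatorial optimization, with maximum cut as a special case. Randomness does not improve its approximability. Feige et al. [9] showed that a uniformly random set has ratio $4$, that deterministic local search has ratio $3+\epsilon$, and that any constant below $2$ requires exponentially many queries. Buchbinder et al. [4] attained ratio $2$, and Buchbinder and Feldman [3] attained it deterministically. Throughout, ratios are written as numbers at least one.

Yang et al. [16] relaxed the union–intersection form of submodularity by a factor $c$, the *zero order approximate submodularity coefficient*. They state a ratio of $3/c^2+\epsilon$ for deterministic local search. Only $c$ appears in this ratio, but their theorem also assumes an inverse generalized curvature in $[0,1)$. As we observe in Sect. 3, a function with such a curvature is monotone or submodular.

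This paper asks what a deterministic algorithm can guarantee from $c$ alone. For every fixed $c<1$ the answer is a power of $n$, although a random set still has a constant ratio.

### 1.1 Our Contributions

Logarithms are binary. We take $n$ sufficiently large, allow $Q$ value queries with $n^2\le Q\le2^n$, and put
$$N=n/\log Q,\qquad \theta=\log(1/c).$$
Unless stated otherwise, the coefficient applies to collections of every size at least two.

- For fixed $c\in(0,1)$, the optimal randomized ratio with subexponentially many queries tends to $4/c^2$ (Theorem 1). This adapts arguments of [9] and serves as a benchmark.
- Our main result is that, for fixed $c\in(0,1)$, the optimal deterministic ratio is $\Theta_c(N^{\min\{1,\theta\}})$ (Theorems 2 and 3). The algorithm is non-adaptive, and the lower bound covers adaptive algorithms. If the coefficient applies only to pairs, the optimal ratio is between $\Omega_c(N^\theta)$ and $O_c(N^\theta\sqrt{\log 2N})$.
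- We also let $\epsilon=1-c$ tend to zero. For small $\epsilon\ge1/\log N$, the optimal deterministic ratio is $N^\theta/\sqrt\epsilon$ up to a factor $O(\log^2(1/\epsilon))$. For polynomial $Q$, it is unbounded whenever $\epsilon\ge(\log n)^{-2+\delta}$ with $\delta>0$ fixed (Theorems 2 and 4).

### 1.2 The Organization

Section 2 reviews earlier work, and Sect. 3 fixes the definitions. The random set and the deterministic algorithm are analyzed in Sect. 4. Section 5 proves the deterministic lower bounds, and Sect. 6 concludes.

## 2 Related Works

**Universal Families.** Chekuri et al. [6] constructed a fixed family of $n^{o(1)}$ sets that contains an $O(\log n/\log\log n)$-approximate maximizer of every non-negative submodular function. Adamczyk et al. [1] obtained ratio $4+\epsilon$ with polynomially many sets. Thus the random set can be derandomized at $c=1$, even non-adaptively. Our lower bounds show that no such theorem holds for a fixed $c<1$.

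**Non-submodular Maximization.** The submodularity ratio of Das and Kempe [8] and the parameters of Bogunovic et al. [2] restrict marginal values. Chierichetti et al. [7] studied additive errors in the submodular inequalities. Horel and Singer [11] proved query lower bounds, under a cardinality constraint, for functions pointwise close to submodular ones. Without constraints, the family of [1] gives a deterministic constant ratio for every function within a constant factor of a non-negative submodular function. Our hard instances therefore cannot come from such perturbations.

**Submodular Complexity Measures.** Razborov [13] proved that a submodular complexity measure is at most linear in the number of variables. Robere and Zuiddam [14] related these measures to amortized comparator circuits. Our algorithm's analysis borrows Razborov's idea of building a random set one coordinate at a time from independent random sets. To obtain the optimal exponent, we must spend only one level of uncrossing per coordinate. We do so with integer offsets, an idea suggested by the adversary of Plaxton and Suel [12] for sorting networks. Our lower bounds use Shannon's counting argument [15]. The easy case $c\le1/2$ of Theorem 3(a) needs only that argument and the classical subadditivity of circuit size.

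## 3 Preliminaries

Let $V$ be a ground set of size $n$, let $f:2^V\to\mathbb R_+$, and let $OPT$ be a maximizer of $f$.

**Definition 1 ([16]).** For $k\ge2$, the *zero order approximate submodularity coefficient* $c_k(f)$ is the largest $c\in[0,1]$ such that
$$\sum_{i=1}^k f(A_i)\ge c\,[f(U)+f(I)]\qquad\text{for all }A_1,\dots,A_k\subseteq V.\tag{1}$$
Here and below, $U=\cup_iA_i$ and $I=\cap_iA_i$.

Let $\mathcal F_2(c)$ consist of the functions with $c_2(f)\ge c$. Let $\mathcal F_\infty(c)\subseteq\mathcal F_2(c)$ consist of those with $c_k(f)\ge c$ for all $k\ge2$.

Every non-negative submodular function belongs to $\mathcal F_\infty(1)$. This follows by induction on $k$, since for a further set $A$,
$$f(U)+f(A)+f(I)\ge f(U\cup A)+f(U\cap A)+f(I)\ge f(U\cup A)+f(I\cap A).$$

**Definition 2.** An algorithm has *ratio* $r$ on a class if its output $S$ satisfies $f(OPT)\le r\,\mathbf E f(S)$ for every $f$ in the class. We write $D_2$ and $D_\infty$ for the optimal ratios on $\mathcal F_2(c)$ and $\mathcal F_\infty(c)$ of deterministic algorithms making at most $Q$ adaptive value queries. The algorithms may know $c$.

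The inverse generalized curvature $\check\alpha$ of [2, 16] satisfies
$$f(S+v)-f(S)\ge(1-\check\alpha)[f(T+v)-f(T)]\qquad(S\subseteq T,\ v\notin T).$$
For $\check\alpha=0$ this is submodularity. For $\check\alpha>0$, taking $T=S$ shows that $f$ is monotone. We make no assumption on $\check\alpha$.

Let $\mu(S)=|S|/n$. Inner products and norms of functions on $V$ are taken with respect to $\mu$, and $\|\cdot\|$ is the $L^2$ norm. The function $\pi(S)=\mu(S)(1-\mu(S))$ is submodular, because
$$\pi(A)+\pi(B)-\pi(A\cup B)-\pi(A\cap B)=2\mu(A\setminus B)\,\mu(B\setminus A).\tag{2}$$

We use two published inequalities.

- **Hoeffding [10].** The mean of $s$ samples from a population in $[0,1]$, drawn with or without replacement, exceeds its expectation by at least $\delta$ with probability at most $e^{-2\delta^2s}$. The same holds for the lower tail.
- **Burkholder [5].** If $(d_i)$ is a finite real martingale difference sequence, $e_i\in[-1,1]$ are constants, and $q\ge2$, then $\|\sum_i e_id_i\|_q\le(q-1)\|\sum_i d_i\|_q$.

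Asymptotic notation without a subscript hides absolute constants.

## 4 Algorithms

We first analyze the random set. We then construct a fixed family whose best member can be compared with it.

### 4.1 The Random Set

**Theorem 1.** *Fix $c\in(0,1)$ and let $R\subseteq V$ be uniformly random. Every $f\in\mathcal F_2(c)$ satisfies $f(OPT)\le(4/c^2)\,\mathbf Ef(R)$. Conversely, for every $\eta>0$ there is $\kappa>0$ such that, for large $n$, no randomized algorithm with at most $e^{\kappa n}$ queries has ratio $4/c^2-\eta$ on $\mathcal F_\infty(c)$.*

*Proof.* The sets $R$ and $R\triangle OPT$ are uniform and have union $R\cup OPT$. The sets $R\cup OPT$ and $(V\setminus R)\cup OPT$ have the same distribution and intersect in $OPT$. Hence
$$4\,\mathbf Ef(R)\ge2c\,\mathbf Ef(R\cup OPT)\ge c^2f(OPT).$$

For the converse, choose a uniformly random set $Z$ of size $\lfloor n/2\rfloor$. For a set $S$, let $x=|S\cap Z|/|Z|$ and $y=|S\setminus Z|/|V\setminus Z|$. Define
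$$\phi(S)=x(1-y),\qquad w(S)=c^{[x<1]+[y>0]},\qquad g=w\phi,$$
where brackets denote indicators. Enlarging or shrinking a set lowers the exponent in $w$ by at most one. Thus $cw(U)$ and $cw(I)$ are at most $\min_iw(A_i)$. Since $\phi$ is a directed cut function, $\phi\in\mathcal F_\infty(1)$, and so $g\in\mathcal F_\infty(c)$.

Fix $0<\delta<1/2$, and call $S$ *balanced* if $x$ and $y$ are both within $\delta$ of $\mu(S)$. A balanced set has $|\phi(S)-\pi(S)|\le2\delta$. If also $w(S)\ne c^2$, then $x=1$ or $y=0$, and so $\phi(S)\le2\delta$. Hence $|g-c^2\pi|\le4\delta$ on balanced sets.

Put $K=8\delta/(1-c)$. Let $f=K+c^2\pi$ on balanced sets and $f=K+g$ elsewhere. Since $K-4\delta\ge c(K+4\delta)$, we have $f\in\mathcal F_\infty(c)$. Its maximum is $f(Z)=1+K$.

Take $\kappa=\delta^2/2$, fix the algorithm's random choices, and run it on $K+c^2\pi$. By Hoeffding's inequality, all its queries and its output are balanced except with probability $4(e^{\kappa n}+1)e^{-\delta^2(n-1)}=o(1)$. When they are balanced, the run on $f$ is identical. So for some $Z$ the expected output value is at most $c^2/4+K+o(1)$. Taking $\delta$ small finishes the proof. ∎

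### 4.2 The Core Algorithm

**Theorem 2.** *Let $n$ exceed an absolute constant and let $n^2\le Q\le2^n$. Deterministic non-adaptive algorithms attain the following bounds.*

(a) *$D_\infty=O(N^\theta/\sqrt{1-c})$ for $1/2\le c<1$, and $D_\infty=O(N/c)$ for $0<c<1/2$.*

(b) *$D_2=O_c(N^\theta\sqrt{\log 2N})$ for $0<c<1$.*

The algorithm has an integer parameter $P\ge2$. Set
$$b=\lfloor(\log Q)/3\rfloor,\qquad d=\lceil\log(n/b)\rceil,\qquad m=\lfloor d/P\rfloor .$$
Then $2^d\le\min\{2n,12N\}$. Give the elements distinct labels
$$(\gamma(v),y_1(v),\dots,y_d(v))\in\{1,\dots,b\}\times\{0,1\}^d,$$
and call $\gamma(v)$ the *color* of $v$.

The indices $(i-1)P+1$, for $1\le i\le m$, are *halving steps*. The other indices in $\{1,\dots,d\}$ are *exchange steps*. The bits $y_s(v)$ at the halving steps encode an integer $\ell(v)\in[0,2^m)$. Let $X_i=\{v:\ell(v)=i\}$.

A *seed* consists of an integer $\sigma\in[0,2^m)$ and a bit $\xi_s$ for each exchange step, so there are $2^d$ seeds. For $x:V\to\mathbb Z$, $S\subseteq V$ and $t\in\mathbb Z$, write
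$$W(x,S,t)=\{v:x(v)+1_S(v)>t\}.$$

**Algorithm 1.** Offset Search$(V,f,Q,P)$

```
 1: H ← {X_i : 0 ≤ i < 2^m}
 2: for every seed (σ, ξ) do
 3:    x_0 ← (ℓ + σ) mod 2^m
 4:    for s = 1, ..., d do
 5:       if s is a halving step then
 6:          add to H the sets {v : x_{s-1}(v) > 2t}, for all integers t
 7:          x_s ← ⌊x_{s-1} / 2⌋
 8:       else
 9:          x_s ← x_{s-1} + (y_s XOR ξ_s)
10:    add to H the sets W(x_d, S, t), for all integers t
          and all unions S of color classes
11: Return a set in H of largest value
```

Let $\beta$ be the value returned. For the analysis, choose the seed uniformly at random. Let $\mathcal C_s$ partition $V$ according to the color and the bits $y_j$ at exchange steps $j>s$. Let $R_s$ be a uniformly random union of classes of $\mathcal C_s$, independent of the seed. Put
$$F_s(t)=\mathbf Ef(W(x_s,R_s,t)).$$
Line 10 gives $F_d(t)\le\beta$. The first lemma carries this bound back to $F_0$, and the second compares $F_0$ with the uniformly random set $R$.

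**Lemma 1.** *Let $f\in\mathcal F_2(c)$ and $t\in\mathbb Z$. Then*

- *$c\,[F_{s-1}(t-1)+F_{s-1}(t)]\le2F_s(t)$ at an exchange step $s$; and*
- *$c\,[F_{s-1}(2t)+F_{s-1}(2t+1)]\le F_s(t)+\beta$ at a halving step $s$.*

*Proof.* Condition on $x=x_{s-1}$. At an exchange step, let $Y=\{v:y_s(v)=1\}$ and let $S,S'$ be independent copies of $R_s$. Each of
$$S^+=(S\cap Y)\cup(S'\setminus Y),\qquad S^-=(S'\cap Y)\cup(S\setminus Y)$$
is distributed as $R_{s-1}$. The function $x+1_Y+1_S$ is at least $x+1_{V\setminus Y}+1_{S'}$ on $Y$, and at most that function elsewhere. Their maximum is therefore $x+1+1_{S^+}$, and their minimum is $x+1_{S^-}$.

Consequently, $W(x+1_Y,S,t)$ and $W(x+1_{V\setminus Y},S',t)$ have union $W(x,S^+,t-1)$ and intersection $W(x,S^-,t)$. The two offsets are the equally likely values of $x_s$. Applying (1) and taking expectations gives the first claim.

At a halving step, $\mathcal C_{s-1}=\mathcal C_s$. The sets $W(\lfloor x/2\rfloor,S,t)$ and $\{v:x(v)>2t\}$ have union $W(x,S,2t)$ and intersection $W(x,S,2t+1)$. The set $\{v:x(v)>2t\}$ is added in Line 6, so its value is at most $\beta$. Applying (1) gives the second claim. ∎

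**Lemma 2.** *Suppose that $f\in\mathcal F_\infty(c)$ or $m=0$. Then for $0\le t<2^m$,*
$$F_0(t)+\beta\ge c^2\,2^{-m}\,\mathbf Ef(R).$$

*Proof.* If $m=0$, then $F_0(0)=\mathbf Ef(R)$. Otherwise, $\{v:x_0(v)=t\}=X_i$ for a uniformly random index $i$, and this set meets $W(x_0,R_0,t)$ in $R_0\cap X_i$. Distinct elements of $X_i$ lie in distinct classes of $\mathcal C_0$, so $R_0\cap X_i$ is distributed as $R\cap X_i$. Using (1) for two sets and then for $2^m$ sets, we get
$$F_0(t)+\beta\ge c\,2^{-m}\sum_i\mathbf Ef(R\cap X_i)\ge c^2\,2^{-m}\,\mathbf Ef(R).\qquad∎$$

*Proof of Theorem 2.* We first count the queries. If $h$ of the first $s$ steps are halving steps, induction gives $0\le x_s<2^{m-h}+s$. In particular $x_d\le d$. Since $2^m\le2^{d/2}$, the number of queries is
$$O\big(2^d\,d\,(2^m+d)+2^{d+b}d\big)=O\big((n^{3/2}+nQ^{1/3})\log n\big).$$
This is at most $Q$ for large $n$.

For (a) with $c\ge1/2$, take $P=\lceil2/\theta\rceil$, so that $c^P\le1/4$. For (b), take $P=d+1$, so that $m=0$. In both cases $2^m\le c^{-d}$.

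Fix an integer $\tau$ and let $\eta_1,\dots,\eta_d$ be independent fair bits. Define random thresholds by $T_d=\tau$ and
$$T_{s-1}=\begin{cases}T_s-\eta_s&\text{at an exchange step},\\ 2T_s+\eta_s&\text{at a halving step}.\end{cases}$$
Let $e_s=\mathbf EF_s(T_s)$. Lemma 1 gives $e_{s-1}\le e_s/c$ at exchange steps and $e_{s-1}\le(e_s+\beta)/(2c)$ at halving steps. As $e_d\le\beta$,
$$2^me_0\le\beta\Big(c^{-d}+\sum_{i=1}^m2^{m-i}c^{-iP}\Big)\le\beta c^{-d}\Big(1+\sum_{i=1}^m2^{-(m-i)}\Big)\le3\beta c^{-d}.\tag{3}$$

We now choose $\tau$. Let $h(s)$ count the halving steps before $s$. Then
$$T_0=2^m\tau+\sum_s\pm2^{h(s)}\eta_s$$
with fixed signs. Put $r=\sqrt{\min\{P,d\}}$. Each value of $h$ occurs at most $2r^2$ times, so the sum has variance at most $r^24^m$. By Chebyshev's inequality, it lies in a fixed interval of length $4r2^m$ with probability at least $3/4$. That interval meets at most $6r$ of the intervals $[2^mj,2^m(j+1))$ with $j\in\mathbb Z$. Hence some $\tau$ satisfies
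$$\Pr[0\le T_0<2^m]\ge1/(8r).$$

For this $\tau$, Lemma 2, non-negativity and (3) give
$$\frac{c^2}{8r}\,\mathbf Ef(R)\le2^m(e_0+\beta)\le4\beta c^{-d}.$$
By Theorem 1 and $c^{-d}\le(12N)^\theta$,
$$f(OPT)\le128\,r\,c^{-4}(12N)^\theta\,\beta.$$
In (a) we have $r^2\le3/\theta\le3/(1-c)$, and in (b) we have $r^2=d\le\log(12N)$.

It remains to treat (a) with $c<1/2$. Divide $V$ into $\lceil n/b\rceil$ blocks of size at most $b$, and query every subset of every block. Applying (1) to the intersections of $OPT$ with the blocks gives ratio $\lceil n/b\rceil/c$. ∎

## 5 Lower Bounds

Given a deterministic algorithm, we run it on a non-negative submodular *reference function* $f^*$ that depends only on $n$, $Q$ and $c$. Let $\mathcal H$ consist of its queries, its output, the empty set and all singletons. The algorithm behaves identically on every $f$ that agrees with $f^*$ on $\mathcal H$. Its ratio on such an $f$ is therefore at least $\max f/\max f^*$.

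### 5.1 Fixed Coefficients

**Theorem 3.** *Let $0<c<1$, $n\ge4$ and $n^2\le Q\le2^n$. Then*

(a) *$D_\infty=\Omega_c(N^{\min\{1,\theta\}})$; and*

(b) *$D_2=\Omega_c(N^\theta)$.*

Our functions measure how hard a set is to approximate from $\mathcal H$. Fix an integer $a\ge2$ and the alphabet $\Sigma=\{0,\frac1{a-1},\dots,1\}$. A *circuit* has inputs $1_H$ for $H\in\mathcal H$. Each gate applies an arbitrary map $\Sigma^2\to\Sigma$ pointwise to two inputs or earlier gates.

For $u:V\to\Sigma$, let $L(u)$ be one plus the least number of gates needed to compute $u$. Then $L(1_H)=1$ for $H\in\mathcal H$, and $L(1_S)\le n$ for every $S$. Moreover,
$$L(\max_iu_i)\le\sum_iL(u_i),\qquad L(\min_iu_i)\le\sum_iL(u_i).\tag{4}$$

**Lemma 3.** *There is a set $Z$ such that $\|1_Z-u\|^2\ge1/16$ whenever $L(u)\le N/(8a^3)$.*

*Proof.* Let $s=\lfloor N/(8a^3)\rfloor$. Since $|\mathcal H|+s\le2Q$, the number of such functions $u$ is at most
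$$\big((2Q)^2a^{a^2}\big)^s\le2^{sa^3\log Q}\le2^{n/8}.$$
For each $u$, let $T=\{v:u(v)\ge1/2\}$. A uniformly random $Z$ has $\mu(Z\triangle T)\le1/4$ with probability at most $e^{-n/8}$. Some $Z$ avoids all these events, and $\|1_Z-u\|^2\ge\mu(Z\triangle T)/4$. ∎

For $0<\lambda\le1$, define
$$g_\lambda(S)=\min_u\big\{\|1_S-u\|^2+\lambda L(u)\big\}.$$
This is non-decreasing in $\lambda$, is at most $\min\{2,n\lambda\}$, and equals $\lambda$ on $\mathcal H$. Lemma 3 gives
$$g_\lambda(Z)\ge1/16\qquad\text{if }\lambda\ge a^3/(2N).\tag{5}$$
The next lemma says that these functions satisfy the submodular inequality after one change of scale.

**Lemma 4.** *For $k\ge2$ and any $A_1,\dots,A_k$, we have $g_{\lambda/2}(U)+g_{\lambda/2}(I)\le\sum_ig_\lambda(A_i)$.*

*Proof.* By the rearrangement inequality, sorting two vectors in $\mathbb R^k$ does not increase their Euclidean distance. Apply this at each $v$ to $(1_{A_i}(v))_i$ and $(u_i(v))_i$, and keep only the first and last sorted coordinates. For arbitrary $u_1,\dots,u_k$, this yields
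$$\|1_U-\max_iu_i\|^2+\|1_I-\min_iu_i\|^2\le\sum_i\|1_{A_i}-u_i\|^2.\tag{6}$$
Now let $u_i$ attain $g_\lambda(A_i)$, and use (4). ∎

For $c>1/2$, the series
$$G_\lambda=\sum_{j\ge0}c^{-j}g_{\lambda2^{-j}}$$
converges, and it equals $2c\lambda/(2c-1)$ on $\mathcal H$. Applying Lemma 4 to all terms except the first gives
$$c\,[G_\lambda(U)+G_\lambda(I)]\le c\,[g_\lambda(U)+g_\lambda(I)]+\sum_iG_\lambda(A_i).\tag{7}$$

*Proof of Theorem 3.* Take $a=2$. Since ratios are at least one, we may assume $N\ge64$. Each function below takes on $\mathcal H$ a constant value that depends only on $c$. That constant is the reference function.

For (a) with $c>1/2$, let $f=K+G_1$ with $K=2c/(1-c)$. Since $g_1\le2$ and $2cK+4c=2K\le kK$, inequality (7) shows that $f\in\mathcal F_\infty(c)$. By (5), the term with $j=\lfloor\log(N/4)\rfloor$ gives
$$f(Z)\ge(N/8)^\theta/16.$$

For (a) with $c\le1/2$, let $f(S)=L(1_S)$. By (4), $f\in\mathcal F_\infty(1/2)\subseteq\mathcal F_\infty(c)$. Lemma 3 gives $f(Z)>N/64$.

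For (b), let
$$h_j(S)=\min\{\|1_S-u\|^2:L(u)\le2^j\}.$$
This is at most $1$ and vanishes on $\mathcal H$. It vanishes everywhere once $2^j\ge n$. By (4) and (6),
$$h_{j+1}(A\cup B)+h_{j+1}(A\cap B)\le h_j(A)+h_j(B).$$
Put $K=c/(1-c)$ and $f=K+\sum_{j\ge0}c^{-j}h_j$. Since $2cK+2c=2K$, the summation used for (7) shows that $f\in\mathcal F_2(c)$. Lemma 3 with $j=\lfloor\log(N/64)\rfloor$ gives $f(Z)\ge(N/128)^\theta/16$. ∎

### 5.2 Coefficients Close to One

The factor $1/\sqrt{1-c}$ in Theorem 2 is also necessary, up to logarithms, when $1-c\ge1/\log N$.

**Theorem 4.** *There is an absolute constant $\epsilon_0>0$ such that, for $0<\epsilon=1-c\le\epsilon_0$, $n\ge4$ and $n^2\le Q\le2^n$,*
$$D_\infty=\Omega\left(N^\theta\cdot\frac{\min\{\epsilon^{-1/2},\ \epsilon^{1/2}\log N\}}{\log^2(1/\epsilon)}\right).$$

For polynomial $Q$ and $\epsilon=(\log n)^{-2+\delta}$ with fixed $0<\delta<1$, this bound tends to infinity. Increasing $\epsilon$ only enlarges the class, so the last claim of Sect. 1.1 follows.

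We take $\epsilon_0\le1/4$ and set
$$a=\lceil\epsilon^{-2}\rceil,\qquad q=\log(1/\epsilon),\qquad M=\min\{1/\epsilon,\log N\},\qquad J=\Big\lfloor\frac{M}{5\log a}\Big\rfloor.$$
Let $\lambda_j=a^{-2j}$ and $\Phi=\sum_{j=1}^Jg_{\lambda_j}$. We first show that $\Phi$ is nearly submodular on nearly nested pairs.

**Lemma 5.** *If $\rho=\min\{\mu(A\setminus B),\mu(B\setminus A)\}$, then*
$$\Phi(A\cup B)+\Phi(A\cap B)\le\Phi(A)+\Phi(B)+4q\rho^{1-1/q}+8\epsilon.$$

*Proof.* By symmetry, assume that $X=A\setminus B$ has measure $\rho$. Let $u_j$ and $v_j$ attain $g_{\lambda_j}(A)$ and $g_{\lambda_j}(B)$. Then $L(u_j),L(v_j)\le2a^{2j}$.

Let $E_j$ be conditional expectation under $\mu$ given $u_1,v_1,\dots,u_j,v_j$, with $E_0$ the mean. Let $E_j'$ be conditional expectation given the same list without $v_j$.

Every map $\Sigma^r\to\Sigma$ can be computed with at most $a^r$ gates. Indeed, branching on one argument bounds the required number $C_r$ by $aC_{r-1}+2a-1$, with $C_1=1$. Hence $C_r+3\le4a^{r-1}\le a^r$.

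For any set $S$, round $E_j'1_S$ to the nearest value in $\Sigma$. The result $w$ is a function of the $2j-1$ listed functions, so
$$L(w)\le L(u_j)+\sum_{i<j}4a^{2i}+a^{2j-1}\le L(u_j)+2a^{2j-1}.$$
Rounding increases the squared error by at most $2/a$. This proves the first inequality below. The second holds because $E'_j$ is an orthogonal projection that fixes $u_j$:
$$g_{\lambda_j}(S)\le\|1_S-E_j'1_S\|^2+\lambda_jL(u_j)+4/a,$$
$$g_{\lambda_j}(A)\ge\|1_A-E_j'1_A\|^2+\lambda_jL(u_j).$$

Define
$$\nu(S)=\sum_{j=1}^J\|1_S-E_{j-1}1_S\|^2,\qquad \Pi=\sum_{j=1}^J(E_j'-E_{j-1}).$$
The function $\nu$ is submodular, since it is a sum of cut functions $|C\cap S||C\setminus S|/(n|C|)$ over partition classes $C$.

The partitions underlying $E_0,E_1',E_1,E_2',\dots$ are successive refinements. Thus $\Pi$ is an orthogonal projection, and
$$\sum_j\|1_S-E_j'1_S\|^2=\nu(S)-\|\Pi1_S\|^2.$$
The operator $\Pi$ is also a martingale transform with multipliers $0$ and $1$, so Burkholder's inequality gives $\|\Pi1_A\|_q\le q$. Using $1_{A\cap B}=1_A-1_X$ and Hölder's inequality,
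$$\|\Pi1_A\|^2-\|\Pi1_{A\cap B}\|^2\le2|\langle\Pi1_A,1_X\rangle|\le2q\rho^{1-1/q}.$$
Combining these estimates gives
$$\Phi(A\cap B)-\Phi(A)\le\nu(A\cap B)-\nu(A)+2q\rho^{1-1/q}+4J/a.$$

Now exchange the roles of $u_j$ and $v_j$, which leaves $\nu$ unchanged, and use $1_{A\cup B}=1_B+1_X$. The same argument gives
$$\Phi(A\cup B)-\Phi(B)\le\nu(A\cup B)-\nu(B)+2q\rho^{1-1/q}+4J/a.$$
Add the two inequalities, and use the submodularity of $\nu$ and $J/a\le\epsilon$. ∎

*Proof of Theorem 4.* Note that $\theta\le2\epsilon$. Choose $\epsilon_0$ so that $1/\epsilon\ge5\log a$ for all $\epsilon\le\epsilon_0$. If $J=0$, then $\log N<5\log a$ and $N^\theta\le4$, and the claim follows from $D_\infty\ge1$. So assume $J\ge1$, and put
$$\alpha=10q/\sqrt\epsilon,\qquad f_0=\Phi+\alpha(1+\pi).$$

We claim that $f_0\in\mathcal F_\infty(1-\epsilon/2)$. Since $\epsilon^{-1/(2q)}=\sqrt2$ and $z^{1-1/q}\le1+z^2$ for $z\ge0$,
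$$4q\rho^{1-1/q}+8\epsilon\le6q\sqrt\epsilon\,(1+\rho^2/\epsilon)+8\epsilon\le\epsilon\alpha+\alpha\rho^2.$$
For $k=2$, Lemma 5 and (2) therefore give
$$f_0(U)+f_0(I)\le f_0(A_1)+f_0(A_2)+\epsilon\alpha.$$
This suffices because $f_0\ge\alpha$. For $k\ge3$, Lemma 4, $\lambda_{j+1}\le\lambda_j/2$ and $g_{\lambda_1}\le2$ give
$$\Phi(U)+\Phi(I)\le\sum_i\Phi(A_i)+4.$$
The claim follows, since $\pi\in\mathcal F_\infty(1)$ and $(k-2)\alpha\ge4$.

Our hard function is
$$f=f_0+\tfrac{\epsilon J}{2}\,G_{\lambda_J}.$$
We have $Jg_{\lambda_J}\le\Phi\le f_0$. Hence (7) and the claim give
$$c\,[f(U)+f(I)]\le\big(c+\tfrac\epsilon2\big)[f_0(U)+f_0(I)]+\tfrac{\epsilon J}2\sum_iG_{\lambda_J}(A_i)\le\sum_if(A_i).$$
Thus $f\in\mathcal F_\infty(c)$. On $\mathcal H$, it agrees with the submodular reference function
$$f^*=\alpha(1+\pi)+\sum_{j=1}^J\lambda_j+\frac{\epsilon Jc\lambda_J}{2c-1}\le2\alpha.$$

Finally, $a^{2J+3}\le a^{5J}\le2^M$. So (5) applies to each $\lambda_j$, and to $\lambda_J2^{-i}$ for $0\le i\le i_0=\lfloor\log N-M\rfloor$. Therefore
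$$f(Z)\ge\frac J{16}+\frac{\epsilon J}{32}\sum_{i=0}^{i_0}c^{-i}\ge\frac{cJ}{32}\,c^{-(i_0+1)}\ge\frac{cJ}{128}\,N^\theta,$$
where the last step uses $\theta M\le2$. As $J=\Omega(M/q)$, dividing by $2\alpha$ gives $D_\infty=\Omega(N^\theta M\sqrt\epsilon/q^2)$, as required. ∎

## 6 Conclusion

For a fixed zero order coefficient $c<1$ that applies to collections of every size, we determined the optimal deterministic ratio of unconstrained maximization up to a factor depending only on $c$. It is $\Theta_c((n/\log Q)^{\min\{1,\log(1/c)\}})$ for large $n$ and $n^2\le Q\le2^n$, whereas a random set has ratio $4/c^2$. In particular, a deterministic polynomial-time guarantee such as $3/c^2+\epsilon$ needs an assumption beyond the coefficient.

Two gaps remain. When the coefficient applies only to pairs, our bounds differ by a factor $O_c(\sqrt{\log 2N})$. We have also not determined whether $1-c=O(1/\log^2n)$ permits a deterministic constant ratio with polynomially many queries.
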